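# Optimal Semi-Parametric Bandits on Every User Graph in Logarithmic Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social network should let a recommender learn about each user from the others, even when baseline rewards drift arbitrarily. Algorithms that use the whole graph Laplacian are expensive in every round. The existing semi-parametric algorithm is cheap, but its regret bound has the same order as without a graph. We propose SemiForest, which removes this trade-off. With $n$ users, $N$ arms and $d$ features, it takes $O(d^2\log n+Nd^2\log N)$ operations per round after nearly linear preprocessing. On every graph and for every sequence of users, its regret is within $\sqrt{\min(N,d)}$ times a polylogarithmic factor of the minimax regret for preferences of bounded Laplacian energy. The proof shows that the vertices of any graph split into $O(\log n)$ groups, on each of which the graph is spectrally equivalent to a shallow tree up to polylogarithmic factors. We also consider the assumption that each user is close to the average of its neighbors. Under the online matrix–vector conjecture, fast algorithms then have nearly linear regret on graphs where nearly $\sqrt T$ regret is attainable.

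## 1 Introduction

In a contextual bandit, an agent repeatedly chooses an arm described by a feature vector and observes the reward of that arm only. The semi-parametric model adds to a linear reward an arbitrary baseline that is common to all arms and changes over time (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). When many users are served, a graph may indicate whose preferences are similar. The standard way to exploit it is Laplacian regularization (Cesa-Bianchi et al., 2013).

Choi et al. (2022) combined these two settings and sought an algorithm that benefits from the graph while remaining cheap on a large network. Their algorithm consults only the neighbors of the current user. Its regret bound contains a graph-dependent factor smaller than one, but this factor is never below $1/\sqrt2$ (Section 2.1). For $n$ equally frequent users, the bound therefore grows as $\sqrt{nT}$ even if all users are identical.

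To do better, information has to travel over long distances in the graph. We ask whether the full statistical benefit of a graph can be obtained at a cost per round that hardly depends on its size. Our contributions are the following.

- We propose SemiForest, whose cost per round is logarithmic in $n$ and independent of the degrees. If $N$ or $d$ is bounded, it is minimax optimal up to polylogarithmic factors on each graph and each user sequence (Theorem 1). The benchmark includes algorithms that know the sequence and have unlimited computing time.
- We prove a Ramsey-type theorem for the Laplacian energy. Every graph, seen from a suitable half of its vertices, is spectrally equivalent to a tree of logarithmic depth, up to polylogarithmic factors. The tree can be found in nearly linear time (Theorem 3).
- We show that the choice of smoothness assumption matters. For the pointwise assumption of Choi et al., fast optimal algorithms do not exist unless the online matrix–vector conjecture fails (Theorem 5).

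## 2 Model and problem setting

Let $\mathcal G=(V,E)$ be a connected simple graph on $n\ge2$ users. At time $t=1,\dots,T$, the environment chooses a user $j_t$, contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$ with $N\ge2$, and a baseline $\nu_{j_t}(t)$. These choices may depend on the past, and $\mathcal F_{t-1}$ denotes the past together with them. The agent sees the user and the contexts, pulls an arm $a(t)$, and observes
$$r(t)=\nu_{j_t}(t)+b_{a(t)}(t)^\top\mu_{j_t}+\eta(t).$$
We assume $|\nu_j(t)|,\|b_i(t)\|,\|\mu_j\|\le1$. Given $\mathcal F_{t-1}$ and the agent's random choices, $\eta(t)$ has mean zero and variance at most one. The regret is
$$R(T)=\sum_{t=1}^T regret(t),\qquad regret(t)=\max_i\,(b_i(t)-b_{a(t)}(t))^\top\mu_{j_t}.$$

The *energy* of a scalar or vector function $f$ on $V$ is
$$\mathcal E(f)=\sum_{\{j,k\}\in E}\|f_j-f_k\|^2 .$$
This is the quadratic form of the combinatorial Laplacian $L$. Choi et al. work with $\Delta_j=\mu_j-\sum_{k:\{j,k\}\in E}\mu_k/\deg(j)$, which is related to it by $\mathcal E(\mu)=\sum_j\deg(j)\,\mu_j^\top\Delta_j$.

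The agent is given $\mathcal G$ and a number $S>0$. For a fixed user sequence $\mathbf j=(j_1,\dots,j_T)$, define
$$R^*(\mathbf j)=\inf\ \sup\ \mathbb E\,R(T).$$
The infimum is over all algorithms, which may know $\mathbf j$. The supremum is over all $\mu$ with $\mathcal E(\mu)\le S$ and all contexts, baselines and noise.

We write $T_j$ for the number of visits of user $j$, and $\kappa=\min(N,d)$. The notation $\tilde O$ hides powers of $\log(nT)$. Except in Theorem 5, time is counted in real arithmetic operations.

### 2.1 Related work

**Semi-parametric bandits.** Greenewald et al. (2017) remove the baseline by randomizing between two arms, and Kirschner and Krause (2021) express this as a reduction to dueling bandits. We use the same device. Our exploration distribution is the reweighted design of Zhu et al. (2022), which builds on Foster and Rakhlin (2020). For a single user without a baseline, Jin (2026) obtains a sharper dependence on $N$ than ours.

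**Graph-based bandits.** Cesa-Bianchi et al. (2013), Vaswani et al. (2017) and Wu and Amini (2026) maintain a joint estimate for all users. Their cost per round is polynomial in the size of the graph or of the history.

Yang et al. (2020) and Choi et al. (2022) use local updates. The latter obtain regret
$$\tilde O\Big(\sum_j\Psi_{j,T}\,d\sqrt{T_j}\,\min\{\sqrt d,\sqrt{\log N}\}\Big).$$
In their notation, $B_k(t)\succeq\lambda I$ and $\sum_{k\ne j}l_{jk}^2\le1$. Hence $\Gamma_j(t)\preceq2B_j(t)$, which gives $\Psi_{j,T}\ge1/\sqrt2$.

The closest fast algorithms are those of Herbster et al. (2021), who reach logarithmic time through random spanning trees. They treat arms without features, and their guarantees depend on a resistance-weighted cut size rather than on the energy.

**Approximation of graphs by trees.** Trees approximate all cuts of a graph (Räcke, 2002) and all distances within a large subset of its vertices (Bartal et al., 2005; Mendel and Naor, 2007). Theorem 3 is a counterpart for the energy. Its proof borrows the localization of embedded graphs by padded partitions from Lee et al. (2014). It also uses random projections guided by a matrix potential, as in Khandekar et al. (2009), and a trace inequality of the kind used by Jambulapati et al. (2020).

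## 3 Proposed Algorithm

SemiForest first replaces the graph by a weighted forest, constructed in Theorem 3. The forest has $K=O(\log n)$ rooted trees, and its leaves are the users. Every path from a root to a leaf has $H=O(\log n)$ nodes. We write $j\in v$ if $v$ is the leaf $j$ or one of its ancestors, and $\mathrm{pa}(v)$ for the parent of $v$. Each non-root node has a weight $w_v>0$. For roots we put $w_v=S$.

The algorithm pools users at the nodes of the forest, and moves to finer nodes as visits accumulate. This is in the spirit of contextual zooming (Slivkins, 2014). The decisions are governed by
$$\psi(x,\omega)=\min\big\{x^2/\omega,\ \ x\,\omega^{-1/3},\ \ x^{3/4},\ \ \sqrt{dx}\big\},$$
which is the regret charged to a node with $x$ visits and scaled weight $\omega$. Time is divided into phases. In the phase with budget $B$, the scaled weights are $\omega_v=Bw_v/S$.

> **Algorithm 1 (SemiForest).** Build the forest. Set $B=H$ and all counters $c_v=0$. For $t=1,\dots,T$:
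>
> 1. Observe $j_t$ and add one to $c_v$ for every $v\ni j_t$.
> 2. If $\sum_v\psi(c_v,\omega_v)>B$, start a new phase: double $B$, discard all records, and set $c_v=\mathbb 1\{j_t\in v\}$.
> 3. Let $\varepsilon_t$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max_{v\ni j_t}\psi(c_v,\omega_v)/c_v$.
> 4. Let $v_t$ be the deepest $v\ni j_t$ with $c_v>\varepsilon_t\omega_v$, and set $\hat\mu(t)=\hat\theta_{v_t}$ using (1). If there is no such node, set $\hat\mu(t)=0$.
> 5. Let $i_0$ maximize $b_i(t)^\top\hat\mu(t)$, and put $z_i=(b_i(t)-b_{i_0}(t))/2$. Draw an arm $I_t$ from the distribution (3) with $\rho=\sqrt\kappa\,\varepsilon_t$.
> 6. Draw a uniform sign $s_t$. Pull $I_t$ if $s_t=1$, and $i_0$ otherwise.
> 7. Put $X_t=z_{I_t}$ and $Y_t=s_t\,r(t)$. If $v_t$ exists, record $(\varepsilon_t,v_t,X_t,Y_t)$.

**Estimation step.** The random sign turns the baseline into noise:
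$$Y_t=X_t^\top\mu_{j_t}+\zeta_t,\qquad \zeta_t=s_t\big(\nu_{j_t}(t)+\tfrac12(b_{I_t}(t)+b_{i_0}(t))^\top\mu_{j_t}+\eta(t)\big).$$
Given $\mathcal F_{t-1}$ and $I_t$, the variable $\zeta_t$ has mean zero and variance at most $5$.

We keep a separate estimator for each value $\varepsilon$ of $\varepsilon_t$. Put $d_\varepsilon=\min\{d,\varepsilon^{-2}\}$ and $\lambda_v=H\max\{\varepsilon\omega_v,d_\varepsilon\}$. Using the current records with $\varepsilon_\tau=\varepsilon$, let
$$\hat\theta=\arg\min_\theta\ \sum_\tau\big(Y_\tau-X_\tau^\top\theta_{v_\tau}\big)^2+\sum_v\lambda_v\|\theta_v-\theta_{\mathrm{pa}(v)}\|^2 .\tag{1}$$
Here and below, $\theta_{\mathrm{pa}(v)}=0$ when $v$ is a root.

**Sampling step.** Put $G_i=-z_i^\top\hat\mu(t)\ge0$ and $\bar z_i=z_i/\sqrt{1+G_i/\rho}$. Find a probability vector $q$ such that
$$(\bar z_i^\top u)^2\le2\kappa\sum_lq_l(\bar z_l^\top u)^2\qquad\text{for all $i$ and all $u\in\mathbb R^d$}.\tag{2}$$
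Such an approximate optimal design can be computed in $O(Nd^2\log N)$ operations (Cohen et al., 2019, Theorems 3.2 and 3.3, applied in the span of the $\bar z_i$). The sampling distribution is
$$\pi_i=\frac{q_i}{1+G_i/\rho}\quad(i\ne i_0),\qquad \pi_{i_0}=1-\sum_{i\ne i_0}\pi_i .\tag{3}$$

**Computational complexity.** Problem (1) is solved by the usual elimination from the leaves upward (see Willsky, 2002). With $u$ ranging over the children of $v$, define $P_v=(\lambda_vI+A_v)^{-1}$ and
$$A_v=\sum_{\tau:v_\tau=v}X_\tau X_\tau^\top+\sum_u(\lambda_uI-\lambda_u^2P_u),\qquad y_v=\sum_{\tau:v_\tau=v}Y_\tau X_\tau+\sum_u\lambda_uP_uy_u .$$
Then $\hat\theta_v=P_v(y_v+\lambda_v\hat\theta_{\mathrm{pa}(v)})$, so $\hat\theta_{v_t}$ is computed along one path.

A new record changes only the quantities on that path. A rank-one change of $A_v$ causes a rank-one change of $P_v$, and hence of $A_{\mathrm{pa}(v)}$. Each node therefore costs $O(d^2)$ operations. The sum in Step 2 is maintained incrementally, and nodes are initialized when first touched in a phase. A round takes $O(d^2\log n+Nd^2\log N)$ operations in the worst case.

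## 4 Regret Analysis

Let $T_v=\sum_{j\in v}T_j$, and let $B^*$ be the solution of
$$\sum_v\psi\big(T_v,\ B^*w_v/S\big)=B^* .\tag{4}$$
The left side is continuous and nonincreasing in $B^*$. It is at most $\sum_vT_v=HT$, and at $B^*=1$ a visited root contributes at least one. Thus the solution is unique and lies in $[1,HT]$.

**Theorem 1.** *Suppose that the forest has the properties stated in Theorem 3.*

*(i) For every $\mu$ and every environment, SemiForest satisfies*
$$\mathbb E\,R(T)=O\Big(\sqrt\kappa\,\big(1+\mathcal E(\mu)/S\big)\log^4(nT)\ \mathbb E\,B^*\Big).$$

*(ii) For every user sequence, $R^*(\mathbf j)=\Omega(B^*/\log^7n)$. This holds already with two arms, zero baselines and contexts fixed in advance.*

*Consequently, on every graph, for every user sequence and whenever $\mathcal E(\mu)\le S$,*
$$\mathbb E\,R(T)=O\big(\sqrt\kappa\,\log^{11}(nT)\big)\cdot R^*(\mathbf j).$$

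Since $B^*\le H\sum_j\sqrt{dT_j}$, the regret is $\tilde O(\sqrt{\kappa d}\sum_j\sqrt{T_j})$ whenever $\mathcal E(\mu)\le S$. Up to logarithms, this is never larger than the bound of Choi et al.

The gain from the graph can be read from its spectrum. Let $\beta_k$ be the minimum, over $k$-dimensional spaces of real functions on $V$, of the largest value of $\mathcal E(f)/\sum_jT_jf_j^2$ for $f\neq0$ in the space. The ratio is infinite if its denominator vanishes.

**Corollary 2.** *For a fixed user sequence, $\mathcal E(\mu)\le S$ and every $1\le k<n$,*
$$\mathbb E\,R(T)=\tilde O\Big(\sqrt{\kappa kdT}+\sqrt{\kappa ST/\beta_{k+1}}\Big).$$

For example, take a regular graph, $T_j=T/n$ and $\max_j\|\Delta_j\|\le\bar\Delta$. We may then use $S=2|E|\bar\Delta$. If $\ell_{k+1}$ is the $(k+1)$-th smallest eigenvalue of the random-walk Laplacian, the regret is $\tilde O(\sqrt{\kappa kdT}+T\sqrt{\kappa\bar\Delta/\ell_{k+1}})$. The factor $\sqrt n$ has been replaced by $\sqrt k$, and the algorithm does not need to know $k$.

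Both parts of Theorem 1 rest on the following decomposition.

**Theorem 3.** *In expected time $\tilde O(|E|)$ and with probability at least $1-1/n$, one can partition $V$ into $K\le1+\log_2n$ sets and build a weighted rooted tree for each set $U$. The leaves of the tree are the users in $U$, all at the same depth $h=O(\log n)$, and the following hold.*

*(a) For every $f:V\to\mathbb R^d$, there are vectors $\theta_v$ in the convex hull of the values of $f$ such that $\theta_j=f_j$ for $j\in U$ and*
$$\sum_{v\text{ non-root}}w_v\|\theta_v-\theta_{\mathrm{pa}(v)}\|^2\le\mathcal E(f).$$

*(b) For every non-root node $v$, there is $g_v:V\to[0,1]$ with $g_v(j)=\mathbb 1\{j\in v\}$ for $j\in U$ and $\mathcal E(g_v)\le\alpha w_v$, where $1\le\alpha=O(\log^{10}n)$. The functions of distinct nodes at the same depth have disjoint supports.*

We have $H=h+1$. A *layer* is the set of nodes of one tree at one depth, and we put $g_v\equiv1$ for roots. An edge meets at most two supports from a layer $\mathcal L$. Hence, for any vectors $\xi_v$,
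$$\mathcal E\Big(\sum_{v\in\mathcal L}g_v\xi_v\Big)\le2\alpha\sum_{v\in\mathcal L}w_v\|\xi_v\|^2 .\tag{5}$$
Property (a) transfers smooth preferences to the forest. Inequality (5) transfers hard instances back to the graph.

The main step in proving Theorem 3 concerns a single scale. Fix a nonempty set $R\subseteq V$. For a partition $\mathcal P$ of $V$, define
$$\mathrm{Var}_{\mathcal P}(f)=\sum_{Q\in\mathcal P}\ \sum_{j\in Q\cap R}\|f_j-\bar f_{Q\cap R}\|^2,$$
where the bar denotes an average. Refining $\mathcal P$ can only decrease this quantity. The next lemma says that rounding a few well-chosen functions controls it for all functions at once.

**Lemma 4.** *Let $\tau>0$ and let $1/(2\delta)$ be a positive integer. In expected time $\tilde O(|E|+1/\delta)$, with failure probability at most any prescribed inverse power of $n$, one can compute $J_0=O(\log^2n)$ functions $u:V\to\mathbb R$ such that:*

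1. *each $u$ has $\mathcal E(u)\le|R|/\tau$;*
2. *for each $u$, at most $2\delta|R|$ users $j\in R$ have $\mathrm{dist}(u_j,\mathbb Z)<\delta$;*
3. *the partition $\mathcal P$ of $V$ by the integer parts of these functions satisfies $\mathrm{Var}_{\mathcal P}(f)\le6\tau\,\mathcal E(f)$ for every $f$.*

*Proof.* Let $C$ be the matrix of Lemma 6, and let $p=\lceil\log_2n\rceil$. Starting from $\mathcal P_0=\{V\}$, we construct successive refinements $\mathcal P_1,\dots,\mathcal P_p$. Let $\Pi_i$ be the orthogonal projection with $f^\top\Pi_if=\mathrm{Var}_{\mathcal P_i}(f)$, and put $A_i=C^\top\Pi_iC$. Then $0\preceq A_i\preceq A_{i-1}$. We will ensure that
$$\operatorname{tr}A_i^{\,i}\le2\tau\operatorname{tr}A_{i-1}^{\,i-1}.\tag{6}$$

At stage $i$, put $D=C^\top\Pi_{i-1}$, so that $DD^\top=A_{i-1}$. Let $M$ be the product of the first $i-1$ factors of $DD^\top DD^\top\cdots$. Then $MM^\top=A_{i-1}^{\,i-1}$. Regard the rows of $F=CM$ as a function $V\to\mathbb R^n$.

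Multiply $F$ by $O(\log n)$ independent standard Gaussian vectors to obtain scalar functions $f^{(a)}$. Each requires $O(p)$ multiplications by $C$, $C^\top$ and $\Pi_{i-1}$. By the Johnson–Lindenstrauss lemma, with high probability the average of $(f^{(a)}_j-f^{(a)}_k)^2$ over $a$ is within a factor two of $\|F_j-F_k\|^2$, for all $j,k$.

Rescale each $f^{(a)}$ to have energy $|R|/\tau$, and add one of the shifts $0,2\delta,\dots,1-2\delta$ to obtain a function $u$. Each user is at distance less than $\delta$ from $\mathbb Z$ for at most one shift, so we can choose a shift satisfying property 2. If $f^{(a)}$ is constant, take $u\equiv1/2$. Let $\mathcal P_i$ refine $\mathcal P_{i-1}$ by the integer parts of these functions.

On each cell, $u$ ranges in an interval of length one, so $\mathrm{Var}_{\mathcal P_i}(u)\le|R|/4$. Undoing the scaling gives $\mathrm{Var}_{\mathcal P_i}(f^{(a)})\le\tau\mathcal E(f^{(a)})/4$. Both sides are nonnegative combinations of squared pairwise differences. Averaging over $a$ therefore gives $\mathrm{Var}_{\mathcal P_i}(F)\le\tau\mathcal E(F)$. Since $C^\top LC\preceq2I$, this implies
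$$\operatorname{tr}\big(A_iA_{i-1}^{\,i-1}\big)\le2\tau\operatorname{tr}A_{i-1}^{\,i-1}.$$
If $x$ is a unit eigenvector of $A_i$ with eigenvalue $\sigma$, Jensen's inequality gives
$$x^\top A_{i-1}^{\,i-1}x\ge(x^\top A_{i-1}x)^{i-1}\ge\sigma^{i-1}.$$
Hence $\operatorname{tr}(A_iA_{i-1}^{\,i-1})\ge\operatorname{tr}A_i^{\,i}$, which proves (6).

Iterating (6) from $\operatorname{tr}A_0^{\,0}=n$ yields $\|A_p\|\le2\tau n^{1/p}\le4\tau$. By Lemma 6, every scalar $f$ equals a constant plus $Cz$ with $\|z\|^2\le\frac32\mathcal E(f)$. Thus $\mathrm{Var}_{\mathcal P_p}(f)=z^\top A_pz\le6\tau\mathcal E(f)$. Vector functions follow by summing over coordinates. ∎

Appendix B combines the scales to prove Theorem 3. Appendix C proves Theorem 1 and Corollary 2.

**Remark 1.** Property (a) and inequality (5), summed over the layers, show that the Schur complements onto $U$ of the graph Laplacian and the tree Laplacian agree within a factor $2h\alpha$ in the semidefinite order. In general one cannot take $U=V$. Effective resistances in a tree form a tree metric, and the $n$-cycle requires distortion $\Omega(n)$ in any tree metric (Rabinovich and Raz, 1998).

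**Remark 2.** The failure probability in Theorem 3 can be reduced to $1/(nT)$ by replacing $\log n$ with $\log(nT)$. Failure then adds $O(1)$ to the expected regret. After a successful construction, (a) and (b) hold for all functions, so the environment may know the forest.

## 5 A Computational Limit

Choi et al. assume that $\|\Delta_j\|$ is small for every $j$. This implies an energy bound, but it can carry much more information. The next theorem shows that a fast algorithm cannot in general use the additional information.

In the online matrix–vector (OMv) problem, one is given an $m\times m$ Boolean matrix and then $m$ vectors. Each Boolean product must be output before the next vector arrives. The OMv conjecture states that no randomized word-RAM algorithm does this with error probability at most $1/3$ in time $O(m^{3-c})$, for any $c>0$ (Henzinger et al., 2015).

**Theorem 5.** *Let $N=d=2$, and consider preferences with $\max_j\|\Delta_j\|\le\bar\Delta$. For every $\gamma\in(0,1/4)$, there are $c>0$ and a family of triples $(\mathcal G,\bar\Delta,T)$ with the following properties.*

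*(i) A polynomial-time algorithm has expected regret $\tilde O(T^{1/2+\gamma})$ on the family.*

*(ii) Assume the OMv conjecture. Every word-RAM algorithm with polynomial preprocessing and time at most $n^c\deg(j_t)$ in round $t$ has worst-case expected regret above $T^{1-\gamma}$ on infinitely many members of the family.*

The proof is in Appendix D.

## 6 Concluding Remarks

For preferences of bounded energy, optimal use of the graph is compatible with logarithmic cost per round, on every graph and with arbitrary baselines. For the pointwise assumption it is not, unless the OMv conjecture fails.

Some limitations remain. The regret is bounded in expectation, $S$ is an input, and the upper and lower bounds differ by $\sqrt\kappa$ when both $N$ and $d$ are large. The logarithmic exponents are large and have not been optimized. We report no experiments.

---

## Supplementary Material

## Appendix A Auxiliary Lemmas

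Kyng and Sachdeva (2016, Theorem 3.1) compute, in expected time $O(|E|\log^3n)$, a Cholesky factorization of a matrix $Z$ with $O(|E|\log^3n)$ expected nonzero entries in the factors. With failure probability at most any prescribed inverse power of $n$, it satisfies $\frac12L\preceq Z\preceq\frac32L$.

**Lemma 6.** *On this event there is an $n\times n$ matrix $C$ with $C^\top LC\preceq2I$ such that every $f\in\mathbb R^n$ is a constant plus $Cz$ for some $z$ with $\|z\|^2\le\frac32\mathcal E(f)$. Both $C$ and $C^\top$ can be applied in time linear in the size of the factorization.*

*Proof.* Diagonal scaling, back substitution and centering give a matrix $C$ with $CC^\top=Z^+$, the pseudoinverse of $Z$. Then $C^\top LC\preceq2C^\top ZC\preceq2I$. For the second claim take $z=C^\top Zf$, which has $\|z\|^2=f^\top Zf$. ∎

The next lemma follows from a standard identity for ridge regression (see Azoury and Warmuth, 2001).

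**Lemma 7.** *Let $Y_t=\phi_t^\top\xi+m_t+\zeta_t$ with $\phi_t$ and $m_t$ bounded. Suppose that, given the past, $\phi_t$ and $m_t$, the variable $\zeta_t$ has mean zero and variance at most $5$. Let $\Lambda$ be a fixed positive diagonal matrix with $\phi_t^\top\Lambda^{-1}\phi_t\le1$. Put $W_t=\Lambda+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$ and $\hat\xi_t=W_t^{-1}\sum_{\tau<t}\phi_\tau Y_\tau$. Let $\mathcal I$ be the set of coordinates at which some $\phi_t$ is nonzero. Then*
$$\mathbb E\sum_t\big(\phi_t^\top(\hat\xi_t-\xi)-m_t\big)^2\le2\,\mathbb E\Big[\sum_{i\in\mathcal I}\Lambda_{ii}\xi_i^2+\sum_tm_t^2+5\log\frac{\det W_{T+1}}{\det\Lambda}\Big].$$

*Proof.* Put $a_t=\phi_t^\top(\hat\xi_t-\xi)$, $l_t=\phi_t^\top W_t^{-1}\phi_t\le1$ and $Q_t=(\hat\xi_t-\xi)^\top W_t(\hat\xi_t-\xi)$. We have
$$W_{t+1}(\hat\xi_{t+1}-\xi)=W_t(\hat\xi_t-\xi)+\phi_t(m_t+\zeta_t).$$
The Sherman–Morrison formula then gives
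$$Q_{t+1}-Q_t=(m_t+\zeta_t)^2-\frac{(m_t+\zeta_t-a_t)^2}{1+l_t}.$$
The conditional mean of the right side is at most $m_t^2-\frac12(a_t-m_t)^2+5\log(1+l_t)$. Sum over $t$ and use $\prod_t(1+l_t)=\det W_{T+1}/\det\Lambda$. Coordinates outside $\mathcal I$ contribute equally to $Q_1$ and $Q_{T+1}$, so $Q_1-Q_{T+1}\le\sum_{i\in\mathcal I}\Lambda_{ii}\xi_i^2$. ∎

**Lemma 8** (after Zhu et al., 2022)**.** *For any $\mathcal F_{t-1}$-measurable $\hat\mu(t)$ and $\rho>0$, Steps 5 and 6 of Algorithm 1 give*
$$\mathbb E[regret(t)\mid\mathcal F_{t-1}]\le4\rho+\frac{2\kappa}{\rho}\,\mathbb E\big[\big(X_t^\top(\hat\mu(t)-\mu_{j_t})\big)^2\mid\mathcal F_{t-1}\big].$$

*Proof.* Put $u=\mu_{j_t}-\hat\mu(t)$. Since $z_{i_0}=0$, the conditional expectation on the right equals
$$D=\sum_i\pi_i(z_i^\top u)^2=\sum_iq_i(\bar z_i^\top u)^2 .$$
If $*$ denotes an optimal arm, the left side equals $2z_*^\top\mu_{j_t}-\sum_i\pi_iz_i^\top\mu_{j_t}$. By (2) and $\sqrt{xy}\le x+y/4$,
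$$z_*^\top\mu_{j_t}=z_*^\top u-G_*\le\sqrt{(\rho+G_*)\,2\kappa D/\rho}-G_*\le\rho+\frac{\kappa D}{2\rho}.$$
Also $\sum_i\pi_iG_i\le\rho$, so $-\sum_i\pi_iz_i^\top\mu_{j_t}\le\rho+\sqrt D\le2\rho+D/(4\rho)$. Combining the two bounds proves the claim. ∎

## Appendix B Proof of Theorem 3

Given a nonempty $R\subseteq V$, we construct a tree for a set $U\subseteq R$ with $|U|\ge|R|/2$. Starting from $R=V$ and repeating with $R\setminus U$ gives the partition. The graph itself is never changed.

**The hierarchy.** Put
$$h=\lceil\log_2(13n^3)\rceil,\qquad\tau_l=n^22^{-l},\qquad J=hJ_0,\qquad\delta=\frac1{8J}.$$
Apply Lemma 4 with $\tau_1,\dots,\tau_h$. Let $\mathcal U_l$ be the collection of functions from the first $l$ applications. Let $\mathcal Q_l$ be the partition of $V$ by their integer parts, with $\mathcal Q_0=\{V\}$. These partitions are nested, and
$$\mathrm{Var}_{\mathcal Q_l}(f)\le6\tau_l\,\mathcal E(f),\qquad l=0,\dots,h.\tag{7}$$
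For $l=0$, this follows from $\|f_j-f_k\|^2\le n\,\mathcal E(f)$, which is the Cauchy–Schwarz inequality along a path.

No cell of $\mathcal Q_h$ contains two users of $R$. Otherwise the indicator $f$ of one of them would have $\mathrm{Var}_{\mathcal Q_h}(f)\ge1/2$, whereas $6\tau_h\mathcal E(f)\le6/13$.

**The functions $g$.** For $l\ge1$ and $Q\in\mathcal Q_l$, define
$$g_Q(j)=\mathbb 1\{j\in Q\}\,\min\Big\{1,\ \min_{u\in\mathcal U_l}\mathrm{dist}(u_j,\mathbb Z)/\delta\Big\}.$$
We claim that $|g_Q(j)-g_Q(k)|\le\max_{u\in\mathcal U_l}|u_j-u_k|/\delta$. This is clear if both or neither of $j,k$ lie in $Q$. If only $j$ does, some $u\in\mathcal U_l$ has an integer between $u_j$ and $u_k$, and then $\mathrm{dist}(u_j,\mathbb Z)\le|u_j-u_k|$. An edge meets at most two cells, so
$$\sum_{Q\in\mathcal Q_l}\mathcal E(g_Q)\le\frac2{\delta^2}\sum_{u\in\mathcal U_l}\mathcal E(u)\le\frac{4J_0|R|}{\delta^2\tau_l}.\tag{8}$$

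**The set $U$.** Call $Q\in\mathcal Q_l$ *heavy* if $\mathcal E(g_Q)>16J|Q\cap R|/(\delta^2\tau_l)$. By (8), the heavy cells of one level contain at most $|R|/(4h)$ users of $R$. Remove these users at all $h$ levels.

Also remove every user $j$ with $\mathrm{dist}(u_j,\mathbb Z)<\delta$ for some $u\in\mathcal U_h$. There are at most $2\delta J|R|=|R|/4$ of them. The remaining set $U\subseteq R$ has size at least $|R|/2$.

**The tree.** The nodes at depth $l$ are the cells of $\mathcal Q_l$ that meet $U$, and parents are given by inclusion. Each leaf contains exactly one user of $R$, who lies in $U$. For the node $v$ given by $Q\in\mathcal Q_l$ with $l\ge1$, put
$$w_v=\frac{|Q\cap R|}{12h\tau_l},\qquad g_v=g_Q .$$
The cell $Q$ is not heavy, and $g_Q=1$ on $Q\cap U$. Hence (b) holds with $\alpha=192hJ/\delta^2=O(\log^{10}n)$.

For (a), let $\theta_v=\bar f_{Q\cap R}$. By the decomposition of variance and (7),
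$$\sum_{v\text{ at depth }l}|Q\cap R|\,\|\theta_v-\theta_{\mathrm{pa}(v)}\|^2\le\mathrm{Var}_{\mathcal Q_{l-1}}(f)\le12\tau_l\,\mathcal E(f).$$
Dividing by $12h\tau_l$ and summing over $l$ gives (a).

The whole construction calls Lemma 4 $O(\log^2n)$ times. All $\mathcal E(g_Q)$ of one level are computed in one pass over the edges. This gives the running time, and a union bound gives the success probability. ∎

## Appendix C Proofs of Theorem 1 and Corollary 2

### C.1 The upper bound

Apply Theorem 3(a) to $\mu$ in each tree, and put $\xi_v=\theta_v-\theta_{\mathrm{pa}(v)}$. Then $\mu_j=\sum_{v\ni j}\xi_v$ and $\|\xi_v\|\le2$. At the roots, $\|\xi_v\|\le1$. For every budget $B$, therefore,
$$\sum_v\omega_v\|\xi_v\|^2\le B\chi,\qquad\text{where }\chi=K\big(1+\mathcal E(\mu)/S\big).\tag{9}$$

Fix values $B$ and $\varepsilon$. Let $\mathcal T$ be the set of rounds with budget $B$ and $\varepsilon_t=\varepsilon$. The event $t\in\mathcal T$ is $\mathcal F_{t-1}$-measurable. Let $\bar c_v$ be the number of rounds of the whole phase with $j_t\in v$. Step 2, together with $\psi(1,\omega)\le1$ and $B\ge H$, ensures that
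$$\sum_v\psi(\bar c_v,\omega_v)\le B.\tag{10}$$

Say that a node is *used* at time $t\in\mathcal T$ if it is $v_t$ or an ancestor of $v_t$. No node is used if $v_t$ does not exist. Let $\phi_t$ have one block per node, equal to $X_t$ at used nodes and zero elsewhere. Let $\Lambda$ have blocks $\lambda_vI$, and put
$$m_t=X_t^\top\sum_{v\ni j_t,\ v\text{ not used}}\xi_v .$$
For $t\notin\mathcal T$, replace $\phi_t$, $m_t$, $\zeta_t$ and $Y_t$ by zero. Since $\lambda_v\ge H$, Lemma 7 applies. Its estimator is (1), written in terms of increments. For $t\in\mathcal T$,
$$\phi_t^\top(\hat\xi_t-\xi)-m_t=X_t^\top(\hat\mu(t)-\mu_{j_t}).$$
The proof has five steps, of which the first four hold on every sample path.

**(a) Number of rounds.** The ratio $\psi(x,\omega)/\sqrt x$ is nondecreasing in $x$. By Step 3 and (10),
$$\varepsilon|\mathcal T|\le2\sum_v\sum_{x=1}^{\bar c_v}\frac{\psi(x,\omega_v)}x\le4\sum_v\psi(\bar c_v,\omega_v)\le4B .$$

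**(b) Bias.** A node $v\ni j_t$ that is not used has $c_v\le\varepsilon\omega_v$. Its counter increases at every visit, so this happens in at most $\varepsilon\omega_v$ rounds. By the Cauchy–Schwarz inequality and (9),
$$\sum_tm_t^2\le H\sum_v\varepsilon\omega_v\|\xi_v\|^2\le H\varepsilon B\chi .$$

**(c) Nodes of small weight.** Call $v$ *loose* if $\varepsilon^3\omega_v<1$. We claim that at most $H\varepsilon B/d_\varepsilon$ loose nodes are used during $\mathcal T$.

Suppose that a loose node $v$ is used at time $t$. If $c_v>\varepsilon\omega_v$, put $u=v$. Otherwise put $u=v_t$. In the second case $\varepsilon\omega_u<c_u\le c_v\le\varepsilon\omega_v$, so $u$ is loose as well.

In both cases $c_u/\omega_u>\varepsilon$ and $\omega_u^{-1/3}>\varepsilon$. Step 3 gives $\psi(c_u,\omega_u)\le\varepsilon c_u$, so the minimum defining $\psi(c_u,\omega_u)$ is attained at one of its last two terms.

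- If it equals $c_u^{3/4}$, then $c_u\ge\varepsilon^{-4}$, and hence $\psi(c_u,\omega_u)\ge\varepsilon^{-3}$.
- If it equals $\sqrt{dc_u}$, then $c_u\ge d/\varepsilon^2$, and hence $\psi(c_u,\omega_u)\ge d/\varepsilon$.

Thus $\psi(\bar c_u,\omega_u)\ge d_\varepsilon/\varepsilon$. By (10), there are at most $\varepsilon B/d_\varepsilon$ such nodes $u$. Each accounts for at most $H$ nodes $v$, which proves the claim.

**(d) Penalty and determinant.** A node that is not loose has $\lambda_v=H\varepsilon\omega_v\ge H\varepsilon^{-2}$. By (9) and (c),
$$\sum_{v\text{ ever used}}\lambda_v\|\xi_v\|^2\le H\varepsilon B\chi+4H^2\varepsilon B .$$
Fischer's inequality gives
$$\log\frac{\det W_{T+1}}{\det\Lambda}\le\sum_v\log\det\Big(I+\lambda_v^{-1}\sum_{t:\,v\text{ used}}X_tX_t^\top\Big).$$
For nodes with $\lambda_v\ge H\varepsilon^{-2}$, use $\log\det(I+A)\le\operatorname{tr}A$. Together they contribute at most $\varepsilon^2|\mathcal T|\le4\varepsilon B$.

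Any other used node is loose, and can exist only if $d_\varepsilon=d$. It contributes at most $d\log(1+T)$. By (c), these nodes contribute at most $H\varepsilon B\log(1+T)$ in total.

**(e) Summation.** All quantities bounded above vanish if $\mathcal T$ is empty. Lemmas 7 and 8 with $\rho=\sqrt\kappa\,\varepsilon$ now give
$$\mathbb E\sum_{t\in\mathcal T}regret(t)=O\Big(\sqrt\kappa\,H\big(\chi+H+\log(1+T)\big)\Big)\cdot B\ \mathbb P(\text{budget $B$ is reached}).$$

If a budget $B$ is doubled, then $\sum_v\psi(T_v,Bw_v/S)>B$, and so $B<B^*$. Every budget reached is therefore at most $\max\{H,2B^*\}\le2HT$, and their sum is at most $4HB^*$.

The root above $j_t$ has $\omega_v=B$, which forces $\varepsilon_t\ge\min\{1/B,T^{-1/2}\}\ge1/(2HT)$. Only $O(\log(HT))$ values of $\varepsilon$ can occur. Summing over $B$ and $\varepsilon$, and using $K,H=O(\log n)$, proves part (i). ∎

### C.2 The lower bound

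We use Assouad's method. Put $\omega_v=B^*w_v/S$. There are $KH$ layers, so by (4) some layer $\mathcal L$ satisfies
$$\sum_{v\in\mathcal L}\psi(T_v,\omega_v)\ge\frac{B^*}{KH}.$$
Drop from $\mathcal L$ the nodes with $T_v=0$. For the others, put $e_v=\psi(T_v,\omega_v)/T_v$ and $d_v=\lceil T_ve_v^2\rceil$. The four terms of $\psi$ give
$$\omega_ve_v\le T_v,\qquad\omega_ve_v^3\le1,\qquad T_ve_v^4\le1,\qquad d_v\le d .$$

Let $c_0=(8\alpha)^{-1/2}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. For independent uniform signs $\sigma_{v,a}$, define
$$\xi_v=c_0e_v\sum_{a=1}^{d_v}\sigma_{v,a}\mathbf e_a,\qquad\mu_j=\sum_{v\in\mathcal L}g_v(j)\,\xi_v .$$
We have $\|\xi_v\|^2\le c_0^2(e_v^2+T_ve_v^4)\le1$. The supports are disjoint, so $\|\mu_j\|\le1$, and $\mu_j=\xi_v$ for $j\in v$. Also $\omega_v\|\xi_v\|^2\le2c_0^2T_ve_v$. By (5) and (4),
$$\mathcal E(\mu)\le\frac{2\alpha S}{B^*}\sum_{v\in\mathcal L}\omega_v\|\xi_v\|^2\le4\alpha c_0^2S\le S .$$

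In the rounds with $j_t\in v\in\mathcal L$, offer the arms $\pm\mathbf e_a$, cycling through $a=1,\dots,d_v$. In all other rounds, offer only zero vectors. Duplicate arms if $N>2$. Use zero baselines and standard normal noise.

The sign $\sigma_{v,a}$ affects at most $\lceil T_v/d_v\rceil\le2e_v^{-2}$ rewards. Flipping it changes each of their means by $2c_0e_v$. For any algorithm, the Kullback–Leibler divergence between the two laws of the history is thus at most $4c_0^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In each round with $j_t\in v$, the wrong arm is therefore pulled with probability at least $1/4$, averaged over the signs. It costs $2c_0e_v$. Hence
$$R^*(\mathbf j)\ge\frac{c_0}2\sum_{v\in\mathcal L}T_ve_v\ge\frac{c_0B^*}{2KH}=\Omega\Big(\frac{B^*}{\log^7n}\Big).\qquad∎$$

### C.3 Proof of Corollary 2

In any layer, at most $k$ visited nodes satisfy $2\alpha w_v<\beta_{k+1}T_v$. Otherwise, by (5), the functions $g_v$ of $k+1$ such nodes would span a space on which $\mathcal E(f)/\sum_jT_jf_j^2<\beta_{k+1}$. These nodes contribute at most $\sqrt{kdT}$ per layer to (4).

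Every other visited node contributes at most $T_v^2S/(B^*w_v)\le2\alpha ST_v/(B^*\beta_{k+1})$. Since $\sum_vT_v=HT$,
$$B^*\le KH\sqrt{kdT}+\frac{2\alpha HST}{B^*\beta_{k+1}} .$$
Thus $B^*\le KH\sqrt{kdT}+\sqrt{2\alpha HST/\beta_{k+1}}$, and Theorem 1(i) completes the proof. ∎

## Appendix D Proof of Theorem 5

We use two published results.

- The OMv conjecture implies the same hardness when polynomial time is allowed for preprocessing the matrix (Henzinger et al., 2015, Theorem 2.2).
- There are binary linear codes of constant rate, constructible in polynomial time, that can be decoded in linear time from a fixed positive fraction of errors (Spielman, 1996).

**The family.** Let $a=\lceil3/\gamma\rceil$ and let $k\ge2$ be a power of two. Put $T=k^a$ and $m=kT$. Let $m'=\Theta(m)$ be the length of the code for $m$-bit messages. Put $D=(m'+1)k$ and $\bar\Delta=2/D$.

Each matrix $A\in\{0,1\}^{m'\times k}$ defines a graph as follows.

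1. Take cliques $V_0,\dots,V_k$ of size $D$, and join $V_0$ to each other clique by one edge.
2. For each row $i$, add a hub $h_i$ with $k$ edges to the cliques. Its $l$-th edge goes to $V_l$ if $A_{il}=1$, and to $V_0$ otherwise.
3. Attach to each hub $h_i$ a user $p_i$ of degree one.

Choose the endpoints so that each clique vertex has at most one neighbor outside its clique. Then $n=O(k^{a+3})$. With $c=1/(2a+7)$, we have $n^c\le\sqrt k$ for large $k$.

**Part (i).** The average of $\mu$ over the neighbors of a clique vertex is within $O(1/D)$ of the mean of $\mu$ over the clique. If $\max_j\|\Delta_j\|\le\bar\Delta$, the preference of that vertex is also within $O(1/D)$ of the mean.

The conditions at $h_i$ and $p_i$ imply that both of their preferences are within $O(1/D)$ of the average over the $k$ clique neighbors of $h_i$. Thus every $\mu_j$ is within $O(1/T)$ of a convex combination of the $k+1$ clique means, with a known weight vector $\varphi(j)$.

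Apply Lemma 7 with $\phi_t=\varphi(j_t)\otimes X_t$, $\Lambda=I$, and $\xi$ the vector of clique means. The expected total squared error is $O(k\log T)$. Lemma 8 with $\rho=\sqrt{k/T}$ gives regret $\tilde O(\sqrt{kT})$, which proves (i).

**Part (ii).** Suppose that an algorithm with the stated running time has expected regret at most $T^{1-\gamma}\le T/k^3$ on all large members of the family. Let $M$ be a binary $m\times k$ matrix, and let $A$ be obtained by encoding its columns. Run the preprocessing on the graph of $A$. We show how to compute $Mx\bmod2$ for a given $x\in\{0,1\}^k$.

Put $x_0=0$ and define
$$\mu_j=\tfrac12(x_l,1)\quad(j\in V_l),\qquad\mu_{h_i}=\mu_{p_i}=\tfrac12\big((Ax)_i/k,\ 1\big),$$
where $Ax$ is the product over the integers. We have $\Delta_j=0$ at every $h_i$ and $p_i$, and $\|\Delta_j\|\le\bar\Delta$ in the cliques.

A *query* $(i,s)$, with $1\le i\le m'$ and $1\le s\le k$, presents the user $p_i$ and the arms $\pm\frac12\big(1,-(s-\frac12)/k\big)$. With no baseline and no noise, the rewards are
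$$\pm\frac{(Ax)_i-s+\frac12}{4k}.$$
They can be computed in $O(k)$ time. The better arm tells whether $(Ax)_i\ge s$, and the gap is at least $1/(4k)$.

If all $T$ rounds are independent uniform queries, the expected number of wrong pulls is at most $4T/k^2$. Choose $t$ uniformly from $\{1,\dots,T\}$ and simulate the first $t-1$ such rounds. From the resulting state, a uniform query is answered incorrectly with probability at most $4/k^2$. By a union bound, the expected fraction of rows $i$ for which some query $(i,s)$ is answered incorrectly is at most $4/k$.

For each row, find a candidate for $(Ax)_i$ by binary search over $s$. After each answer, undo the algorithm's memory writes, so that no reward has to be supplied. The vector $Ax\bmod2$ is the codeword of $Mx\bmod2$. By Markov's inequality, for large $k$, decoding the parities of the candidates recovers $Mx\bmod2$ with probability at least $0.9$.

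A majority vote over $O(\log m)$ independently preprocessed copies reduces the failure probability to $m^{-4}$. We then undo the simulations as well. Since the presented users have degree one, one product takes time $\tilde O(Tk+m\sqrt k)=\tilde O(m\sqrt k)$.

Finally, split an $m\times m$ matrix into $m/k$ blocks of $k$ columns. A product modulo two then takes time $\tilde O(m^2/\sqrt k)$. A Boolean product is, with high probability, the coordinatewise OR of $O(\log m)$ products modulo two, each with a uniformly random subset of the vector's support. Hence $m$ online Boolean products take time
$$\tilde O\big(m^3/\sqrt k\big)=\tilde O\big(m^{3-1/(2a+2)}\big)$$
after polynomial preprocessing. Matrices of other sizes are padded by a constant factor. This contradicts the OMv conjecture. ∎
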